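# MONOTROPIC PROGRAMMING: AFFINE MINORANTS AND DUALITY

Claude

*Autonomous unpublished manuscript*

*A sum of closed proper convex functions, one for each coordinate, is to be minimized over a subspace of $R^n$. Rockafellar proved that this problem and its dual have the same optimal value whenever at least one of them is feasible. We give a short proof in which the functions are replaced, one at a time, by affine minorants. It rests only on linear algebra and on conjugacy for convex functions of one real variable. The equilibrium and existence theorems of the subject follow.*

## 1. INTRODUCTION

In linear programming, feasibility of either the primal or the dual problem is enough to make the two optimal values agree. In general convex programming it is not. Monotropic programs, those with separable convex costs and linear constraints, behave in this respect like linear programs, although their costs may be curved, may have infinite slopes, and may have domains that are not closed.

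We adopt the setting of Rockafellar [10]. The data are

$$\text{a subspace } \mathcal C \text{ of } R^n, \tag{1.1}$$

$$\text{closed proper convex functions } f_j:R\to(-\infty,+\infty],\quad j=1,\dots,n. \tag{1.2}$$

Here "closed" means lower semicontinuous, and "proper" means finite somewhere. The problem is

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over } x\in\mathcal C. \tag{P}$$

A vector $x\in\mathcal C$ is *feasible* if $F(x)<\infty$, and *optimal* if it is feasible and attains the infimum. Interval constraints on the variables are expressed through infinite values of the costs.

The duality theory of (P) is due to Rockafellar [8], following Minty's work on networks [7]. It was first established by inductive arguments. In [10] the duality theorem is obtained instead from a version of the $\varepsilon$-descent method of Bertsekas and Mitter [3]. That proof uses the formula for the support function of an $\varepsilon$-subdifferential in $R^n$, together with a combinatorial separation theorem for a subspace and a product of intervals.

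Bertsekas [2] extended the descent proof to vector variables, under the assumption that certain sums of $\varepsilon$-subdifferentials are closed. Boţ and Csetnek [5], and then Borwein, Burachik and Yao [4], replaced descent by the sum formula of Hiriart-Urruty and Phelps [6]. When these results are applied to (P), the closedness assumption is verified through the theory of polyhedra. In another direction, Tseng [11] extended the theorem to separable convex constraints.

Applied to (P), the proofs in [2], [4], [5] and [10] thus draw on two bodies of theory: $\varepsilon$-subgradients in several variables, and linear inequalities. The proof below needs neither, and it invokes no separation theorem in $R^n$. It is an induction on the number of costs that are not affine, and each step comes down to choosing one real number.

Two of the devices are borrowed. The choice of a slope between two families of quotients is the classical step of Helly, Hahn and Banach for extending a linear functional. The use of the induction hypothesis on a hyperplane is familiar from algebraic proofs of Farkas' lemma, such as Bartl's [1]. Our contribution is to show that these two steps, after a slight lowering of the costs, give the whole theorem. The theorems themselves are Rockafellar's: Theorems 1, 2 and 3 below are Theorems 3, 2 and 4 of [10]. The algorithms of [10] are not treated here.

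The duality theorem is stated in §2 and proved in §3. Its consequences are drawn in §4.

## 2. CONJUGATE COSTS AND THE DUALITY THEOREM

The conjugate of $f_j$ is

$$g_j(\lambda)=\sup_{t\in R}\{\lambda t-f_j(t)\}. \tag{2.1}$$

The one result we quote is the conjugacy theorem on the real line [9, Theorem 12.2]: under (1.2), $g_j$ is closed proper convex, and

$$f_j(t)=\sup_{\lambda\in R}\{\lambda t-g_j(\lambda)\}. \tag{2.2}$$

In particular, $f_j$ is the supremum of its affine minorants. Throughout, an *affine* function is understood to be finite everywhere.

Put $\mathcal D=\mathcal C^\perp$. The dual problem is

$$\text{maximize } -G(v)=-\sum_{j=1}^n g_j(v_j)\quad\text{over } v\in\mathcal D, \tag{D}$$

and $v\in\mathcal D$ is feasible if $G(v)<\infty$. Because of (2.2) and $\mathcal D^\perp=\mathcal C$, the pairs $(F,\mathcal C)$ and $(G,\mathcal D)$ play interchangeable roles.

**Theorem 1:** *Assume (1.1) and (1.2). If at least one of* (P) *and* (D) *is feasible, then*

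$$\inf(\mathrm P)=\sup(\mathrm D),$$

*the common value being possibly infinite.*

It helps to describe (D) without conjugates.

**Proposition 1:** *Let $\alpha$ be real. There exists $v\in\mathcal D$ with $-G(v)\ge\alpha$ if and only if there is an affine function $A$ such that*

$$A\le F\ \text{ on } R^n,\qquad A\ge\alpha\ \text{ on }\mathcal C. \tag{2.3}$$

*Proof:* Write $A(x)=v\cdot x+c$. Adding the formulas (2.1) gives $G(v)=\sup_x\{v\cdot x-F(x)\}$, so the first condition in (2.3) says that $c\le -G(v)$. A linear function that is bounded below on a subspace vanishes there, so the second condition says that $v\in\mathcal D$ and $c\ge\alpha$. ∎

Since (2.3) implies $F\ge\alpha$ on $\mathcal C$, we always have

$$\sup(\mathrm D)\le\inf(\mathrm P). \tag{2.4}$$

What remains is to satisfy (2.3) with $\alpha$ arbitrarily close to $\inf(\mathrm P)$.

## 3. LINEARIZING THE COSTS ONE AT A TIME

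A *supporting line* of $f_j$ at $t$ is an affine minorant of $f_j$ that agrees with it at $t$. Following [10], we call $\bar x\in\mathcal C$ *regularly feasible* if each $f_j$ has a supporting line at $\bar x_j$. We treat problems having such a point first, and then remove the restriction.

**Proposition 2:** *Suppose that* (P) *has a regularly feasible solution, and that $F\ge\alpha$ on $\mathcal C$ for a real number $\alpha$. Then some affine function $A$ satisfies (2.3).*

*Proof:* Translation by a vector of $\mathcal C$ leaves $\mathcal C$ unchanged, so we may take the regularly feasible solution to be $0$. We use induction on the number of costs that are not affine, for all subspaces at once. If there are none, take $A=F$.

Otherwise, say $f_1$ is not affine, and write $F(x)=f_1(x_1)+H(x)$. On the convex set

$$S=\{t\in R\mid f_1(t)<\infty\}\times\{x\in\mathcal C\mid H(x)<\infty\},$$

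which contains $(0,0)$, define

$$\varphi(t,x)=f_1(t)+H(x)-\alpha,\qquad d(t,x)=t-x_1 .$$

Then $\varphi$ is convex, $d$ is linear, and by hypothesis $\varphi\ge0$ wherever $d=0$. It suffices to find a real $\lambda$ with

$$\varphi\ge\lambda d\quad\text{on } S. \tag{3.1}$$

Indeed, (3.1) says that $f_1(t)-\lambda t\ge\alpha-H(x)-\lambda x_1$ for all $t\in R$ and $x\in\mathcal C$. Hence $c=\inf_t\{f_1(t)-\lambda t\}$ is finite, and the function

$$\lambda x_1+c+H(x)$$

is at most $F$ on $R^n$ and at least $\alpha$ on $\mathcal C$. It has one fewer non-affine cost, and $0$ is still regularly feasible. The induction hypothesis applied to it supplies $A$.

*Case 1: $d$ takes both signs on $S$.* Let $p,q\in S$ with $d(p)<0<d(q)$. The convex combination of $p$ and $q$ with weights proportional to $d(q)$ and $-d(p)$ has $d=0$. Therefore $d(q)\varphi(p)-d(p)\varphi(q)\ge0$, that is,

$$\frac{\varphi(p)}{d(p)}\le\frac{\varphi(q)}{d(q)}.$$

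The supremum $\lambda$ of the left side over all such $p$ is thus finite and satisfies (3.1).

*Case 2: $d\ge0$ throughout $S$, or $d\le0$ throughout $S$.* The function $f_1(0)+H(x)$ has one fewer non-affine cost than $F$, and it is at least $\alpha$ on the subspace $\mathcal C_0=\{x\in\mathcal C\mid x_1=0\}$. By induction it has an affine minorant that is at least $\alpha$ on $\mathcal C_0$. The linear part of this minorant vanishes on $\mathcal C_0$, so on $\mathcal C$ it equals $-\mu x_1$ for some real $\mu$. Thus

$$f_1(0)+H(x)\ge\alpha-\mu x_1\quad\text{for all }x\in\mathcal C .$$

Let $u$ be the slope of a supporting line of $f_1$ at $0$. Adding the inequality $f_1(t)-f_1(0)\ge ut$, we get

$$\varphi(t,x)\ge ut+\mu(-x_1)\quad\text{on } S. \tag{3.2}$$

Along with $(t,x)$, the set $S$ contains $(t,0)$ and $(0,x)$, where $d$ has the values $t$ and $-x_1$. If $d\ge0$ on $S$, both of these numbers are nonnegative, and (3.2) gives (3.1) with $\lambda=\min\{u,\mu\}$. If $d\le0$ on $S$, both are nonpositive, and (3.2) gives (3.1) with $\lambda=\max\{u,\mu\}$. ∎

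Any feasible solution can be made regularly feasible by lowering the costs slightly, and this finishes the argument.

**Proof of Theorem 1:** By symmetry we may suppose that (P) has a feasible solution $\bar x$. By (2.4) we may also suppose that $\inf(\mathrm P)>-\infty$. Let $\varepsilon>0$. By (2.2) there are affine functions $a_j\le f_j$ with $a_j(\bar x_j)\ge f_j(\bar x_j)-\varepsilon$. Put

$$f_j^\varepsilon=\max\{f_j-\varepsilon,\ a_j\}. \tag{3.3}$$

This is a closed proper convex function lying between $f_j-\varepsilon$ and $f_j$, and $a_j$ is a supporting line for it at $\bar x_j$. Proposition 2 therefore applies to the costs $f_j^\varepsilon$, with $\alpha=\inf(\mathrm P)-n\varepsilon$. The affine function it yields is also a minorant of $F$, so Proposition 1 gives

$$\sup(\mathrm D)\ge\inf(\mathrm P)-n\varepsilon .$$

Since $\varepsilon$ is arbitrary, equality holds in (2.4). ∎

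A small example shows why the costs have to be lowered. Let $\mathcal C=\{x\in R^2\mid x_1=x_2\}$. Let $f_1(t)=-\sqrt t$ for $t\ge0$ and $f_2(t)=0$ for $t\le0$, both being $+\infty$ elsewhere. Only $0$ is feasible, so $\inf(\mathrm P)=0$, and $f_1$ has no supporting line at $0$. The dual problem is to maximize $1/(4v_1)$ over $v_1<0$. Its supremum is not attained, so (2.3) cannot be met with $\alpha=0$. In (3.3) one may take $a_1(t)=-\varepsilon-t/(4\varepsilon)$ and $a_2=0$. Case 2 with $\mu=0$ then gives the slope $v_1=-1/(4\varepsilon)$, whose dual value is $-\varepsilon$.

The linear inequality theory used in the earlier proofs appears here as a consequence. Given $b_1,\dots,b_n\in R^N$, let

$$\mathcal C=\{(b_1\cdot w,\dots,b_n\cdot w)\mid w\in R^N\}.$$

Let $f_1(t)=t$, and for $j\ge2$ let $f_j$ be $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Suppose that $b_1\cdot w\ge0$ whenever $b_j\cdot w\ge0$ for all $j\ge2$. Then $\inf(\mathrm P)=0$, so (D) is feasible by Theorem 1. This says exactly that $b_1$ is a nonnegative combination of $b_2,\dots,b_n$, which is Farkas' lemma.

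## 4. EQUILIBRIUM AND THE EXISTENCE OF SOLUTIONS

We continue to assume (1.1) and (1.2). Let $\Gamma_j$ be the set of pairs $(t,\lambda)$ such that $f_j$ has a supporting line of slope $\lambda$ at $t$. By (2.1),

$$f_j(t)+g_j(\lambda)-\lambda t\ge0,\quad\text{with equality if and only if }(t,\lambda)\in\Gamma_j. \tag{4.1}$$

The equilibrium problem is

$$\text{find } x\in\mathcal C,\ v\in\mathcal D\ \text{ with }(x_j,v_j)\in\Gamma_j\ \text{ for all } j. \tag{E}$$

In a network, $x$ is a circulation, $v$ is a tension, and $\Gamma_j$ is the characteristic curve of arc $j$.

**Theorem 2:** *A pair $(x,v)$ solves* (E) *if and only if $x$ is optimal for* (P) *and $v$ is optimal for* (D).

*Proof:* For $x\in\mathcal C$ and $v\in\mathcal D$ we have $x\cdot v=0$, whence

$$F(x)+G(v)=\sum_{j=1}^n\,[\,f_j(x_j)+g_j(v_j)-x_jv_j\,]. \tag{4.2}$$

By (4.1), such a pair solves (E) exactly when $F(x)+G(v)=0$. This equation implies that both vectors are optimal, by (2.4). The converse follows from Theorem 1. ∎

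Because Proposition 2 loses nothing in the bound $\alpha$, it also settles the question of attainment. Call a problem regularly feasible if it has a regularly feasible solution, the notion being defined for (D) through $\mathcal D$ and the $g_j$.

**Theorem 3:**

(a) (P) *has an optimal solution if and only if* (P) *is feasible and* (D) *is regularly feasible.*

(b) (D) *has an optimal solution if and only if* (D) *is feasible and* (P) *is regularly feasible.*

(c) (E) *has a solution if and only if* (P) *and* (D) *are both regularly feasible.*

*Proof:* Parts (a) and (b) are symmetric, and together with Theorem 2 they imply (c). We prove (b).

If (D) is feasible and (P) is regularly feasible, then $\alpha=\inf(\mathrm P)$ is finite by (2.4). Propositions 2 and 1 give $v\in\mathcal D$ with $-G(v)\ge\alpha$, and this $v$ is optimal.

Conversely, let $v$ be optimal for (D). By Theorem 1, (P) is feasible and (4.2) has infimum $0$ over the feasible $x$. Suppose a coordinate $x_j$ is constant on the feasible set. The corresponding term of (4.2) is then constant, and it must be $0$ because all the terms are nonnegative. By (4.1), $f_j$ has a supporting line at that constant value.

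If every coordinate is of this kind, we are done. Otherwise choose, for each remaining index $j$, two feasible solutions with different $j$th coordinates, and let $\bar x$ be the average of all the solutions chosen. Then $\bar x$ is feasible. For each remaining $j$, the point $\bar x_j$ is interior to the interval where $f_j$ is finite, so the right derivative of $f_j$ there is the slope of a supporting line. Thus $\bar x$ is regularly feasible. ∎
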